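\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newcommand{\ten}{\mathsf{T}}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{Learning coefficient of matrix completion on locally tree-like masks, and square-root errors from an overestimated rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Bayesian completion of an $N\times M$ matrix with Gaussian factors of fixed rank $K$ by a factorization of fixed rank $R\ge K$, when $M=O(N)$ and $O(N)$ entries are observed. For every locally tree-like set of observations, we determine the free energy per row to leading order as $N\to\infty$ and the noise level $\sigma$ tends to zero. Its coefficient, which gives the learning coefficient of this singular model up to $o(N)$, is the value of an explicit linear program with two variables per row and column. The optimum can be fractional, and this is visible in the predictions. For $R>K$ and a square matrix sampled uniformly at a sufficiently large constant mean degree, a posterior sample has error $\sigma^{1+o(1)}$ on most entries, but error $\sigma^{1/2+o(1)}$ on a positive fraction of them.
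\end{abstract}
\begin{indented}
\item \noindent{\it Keywords}: matrix completion, singular statistical models, learning coefficient, cavity method
\end{indented}

\section{Introduction}

A partially observed matrix is commonly completed by fitting a product $X=UV^\ten$, with $U\in\mathbb{R}^{N\times R}$ and $V\in\mathbb{R}^{M\times R}$, to the known entries. Since the true rank $K$ is rarely available, $R$ is often chosen larger than necessary. The Bayesian form of this procedure uses the posterior distribution
\begin{equation}\label{eq:post}
p(U,V|Y)=\frac1Z\exp\Big[-\frac{1}{2\sigma^2}\sum_{(i,j)\in\Omega}(y_{ij}-\vb u_i^\ten\vb v_j)^2\Big]\,p(U,V).
\end{equation}
Here, the mask $\Omega$ is the set of observed positions, $\sigma$ is the noise level, and the prior $p(U,V)$ has independent standard Gaussian entries.

Okajima and Kabashima \cite{OK21} developed belief propagation with Gaussian messages for this model on sparse masks. They pointed out that the model is singular, so that a Gaussian description of the posterior has no general justification, and asked what the effect of the singularity is. The basic quantity here is the learning coefficient $\lambda$ \cite{Watanabe01}, defined by $-\log Z\simeq\lambda\log\sigma^{-2}$ as $\sigma\to0$. In a regular model, $2\lambda$ is the number of parameters. For a fully observed matrix, $\lambda$ was computed in \cite{AW05}, and $2\lambda=RN+KM-O(R^2)$ when $R\ll N\le M$. Singular learning theory has more recently been used to derive risk bounds for overparameterized matrix completion \cite{WY26}.

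These results do not describe the posterior when each row has only a few observations. The model can then fit the data without finding the true matrix, and it may do so in one part of the matrix while finding the truth in another. The replica analysis in \cite{KKMSZ16} assumes that the rank is known, whereas \cite{ASRC25} shows that random interpolating factorizations cease to generalize as their width grows. On the combinatorial side, Peled \cite{Peled26}, building on \cite{BLS11}, determined the generic rigidity rank of sparse random graphs in terms of orientability. This is the counterpart of our problem for $R=K$. For $R>K$, the rank of a Jacobian at a generic point is no longer sufficient, because degenerate factors can dominate $Z$.

This study determines $\lambda$ up to $o(N)$ for Gaussian true factors, any fixed $R\ge K$, and every locally tree-like mask with $O(N)$ entries. The answer is a linear program, which assigns an order of magnitude to the fluctuations at each row and column (theorem \ref{thm:free}). We then analyze this program for uniform sampling of a square matrix, with $R>K$ and a large constant mean degree. Its optimum is fractional, and a positive fraction of the entries is predicted with an error of order $\sqrt\sigma$ (theorem \ref{thm:sqrt}). This intermediate scale is selected by the fluctuations of the degrees, and is not visible in a count of parameters and observations.

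The paper is organized as follows. Section 2 derives the free energy and a cavity inequality that follows from it. Section 3 applies them to uniformly random masks. Section 4 gives a summary and lists what remains open. The appendices contain the required estimates for sparse matrices and random graphs.

\section{The free energy}

The true matrix is $X^0=U^0(V^0)^\ten$, where $U^0\in\mathbb{R}^{N\times K}$ and $V^0\in\mathbb{R}^{M\times K}$ have independent standard Gaussian entries. We observe $y_{ij}=x^0_{ij}+\sigma z_{ij}$ on $\Omega$. The noise is only required to satisfy $\E\|z\|^2\le|\Omega|$, so it may be Gaussian, non-Gaussian, or absent. We write
\[
H=R-K,\qquad L=\log(1/\sigma),\qquad F=-\E\log Z,\qquad e_{ij}=x_{ij}-x^0_{ij},
\]
where $X$ is a sample from \eref{eq:post}. Throughout, $1\le K\le R$ are fixed, $N\to\infty$, $M=O(N)$, $|\Omega|=O(N)$, and $\sigma=\sigma_N\to0$ at an arbitrary speed. Constants $C$ do not depend on $N$ or $\sigma$.

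We regard $\Omega$ as a bipartite graph. Its nodes $\nu$ are the rows and columns, and its edges are denoted by $\mu=(i,j)$. A sequence of masks is {\it locally tree-like} if, for every $\epsilon>0$, there is a $\Delta$ with the following property: for every $g$ and all large $N$, deleting at most $\epsilon N$ edges leaves degrees at most $\Delta$ and no cycle of length at most $g$. Uniformly random masks of constant mean degree and random biregular masks of constant degrees have this property with high probability.

For $a_\nu,p_\nu\in[0,1]$, define
\begin{equation}\label{eq:lp}
\Phi(a,p)=\sum_\nu(Ka_\nu+Hp_\nu)+\sum_{\mu\in\Omega}(1-t_\mu),\qquad t_{ij}=\min\{a_i,\,a_j,\,p_i+p_j\},
\end{equation}
and let $D(\Omega)=\min\Phi$. As $\Phi$ is convex and piecewise linear, this is a linear program. We measure the accuracy of an entry by $\ell(x)=\min\{L,\log_+(1/|x|)\}$.

\begin{theorem}\label{thm:free}
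For every locally tree-like sequence of masks,
\begin{equation}\label{eq:free}
F=D(\Omega)\,L+o(NL).
\end{equation}
If $\Omega^+\supset\Omega$ is also locally tree-like with $O(N)$ edges, a sample from the posterior given $\Omega$ satisfies
\begin{equation}\label{eq:barrier}
\sum_{\mu\in\Omega^+\setminus\Omega}\E\,\ell(e_\mu)\le\big[\,|\Omega^+\setminus\Omega|-D(\Omega^+)+D(\Omega)\big]L+o(NL).
\end{equation}
\end{theorem}

Because $\sigma_N$ is arbitrary, the two limits can be taken in either order. In particular, the upper and lower limits of $F/\log\sigma^{-2}$ as $\sigma\to0$ at fixed $N$ both equal $D(\Omega)/2+o(N)$. This is the learning coefficient averaged over the true matrix.

The variables have a direct meaning. At node $\nu$, the $K$ useful components lie within $\sigma^{a_\nu}$ of the truth, and the $H$ redundant components have size $\sigma^{p_\nu}$. The first sum in \eref{eq:lp} is the prior cost of this event. It leaves a residual of size $\sigma^{t_\mu}$ on edge $\mu$, and the second sum is the cost of reducing these residuals to $\sigma$ by chance.

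As a check, take $N\le M$ with $r$ observations per row and $c$ per column, and put $\theta=R/r+K/c$. Summing $\theta t_{ij}\le Ka_i/r+Ka_j/c+H(p_i+p_j)/r$ gives $\Phi\ge\min(1,\theta)|\Omega|$. Equality is attained either at $a=p=0$, or at $a=1$ with $p=1$ on rows and $p=0$ on columns. Thus $D=\min\{|\Omega|,RN+KM\}$, and the second value agrees with \cite{AW05}.

\subsection{Derivation of the upper bound}

We show that $F\le\Phi(a,p)L+O(N)$ for every $(a,p)$. No assumption on cycles is needed.

Split the factors into $K$ and $H$ columns as $U=(U',U'')$ and $V=(V',V'')$. For $s\le1$, the density of $\mathcal N(0,1)$ is at least $s$ times that of $\mathcal N(0,s^2)$. We may therefore give the redundant components at $\nu$ the variance $\sigma^{2p_\nu}$, at the price of a factor $\sigma^{H\sum p_\nu}$ in $Z$.

Given $U''$, the observed entries of $U''(V'')^\ten$ then form a centered Gaussian vector. Let $\Gamma$ be its covariance plus $\sigma^2I$, and let $\zeta\sim\mathcal N(0,\Gamma)$ have density $\varphi_\Gamma$. Let $f_\Gamma$ be the density of $\xi=X^0_\Omega+\zeta$. Integrating over $V''$, $U'$ and $V'$, and applying Jensen's inequality to $U''$, we obtain
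\begin{equation}\label{eq:up1}
F\le\Big(H\sum_\nu p_\nu+|\Omega|\Big)L-\E\log f_\Gamma(y).
\end{equation}

Fix $\Gamma$, and draw a replica $X'$ from the conditional law of $X^0_\Omega$ given $\xi$. Writing $h$ for differential entropy and $\mathsf I$ for mutual information, the Gibbs variational inequality gives
\[
-\E\log f_\Gamma(y)\le \mathsf I(X^0_\Omega;\xi)-\E\log\varphi_\Gamma(y-X').
\]
The first term is $h(\xi)-h(\zeta)$. In the decomposition $y-X'=\sigma z-\zeta+(\xi-X')$, the last two terms each have law $\mathcal N(0,\Gamma)$, and $\Gamma\succeq\sigma^2I$. The second term is thus at most $h(\zeta)+O(N)$. Hence $-\E\log f_\Gamma(y)\le h(\xi)+O(N)$.

To bound $h(\xi)$, let $\hat\Theta$ be obtained from $\Theta=(U^0,V^0)$ by adding independent Gaussian noise of variance $\sigma^{2a_\nu}$ at each node. The entry $\hat x_\mu$ computed from $\hat\Theta$ satisfies $\E(\xi_\mu-\hat x_\mu)^2\le C\sigma^{2t_\mu}$, where the average includes $U''$. On average over $U''$, it follows that
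\[
h(\xi)\le \mathsf I(\Theta;\hat\Theta)+h(\xi|\hat\Theta)\le\Big(K\sum_\nu a_\nu-\sum_\mu t_\mu\Big)L+O(N).
\]
Inserting this into \eref{eq:up1} proves the upper bound.

\subsection{Derivation of the lower bound}

Put $n=K+R$, and combine the truth and the sample into $n$-dimensional vectors
\[
\vb w_i=(\vb u^0_i,\vb u_i),\qquad \vb w_j=(-\vb v^0_j,\vb v_j),\qquad\text{so that}\quad e_{ij}=\vb w_i^\ten\vb w_j .
\]
Let $\gamma$ be the standard Gaussian law of $W=(\vb w_\nu)$. For any law $P$ of $W$, write $\KL(P)=\KL(P\|\gamma)$. We call $P$ {\it admissible} if its true part $\Theta$ can be coupled to an array $\Theta'$ of independent centered Gaussians, of a fixed positive variance, so that $\E\|\Theta-\Theta'\|^2=o(N)$.

\begin{proposition}\label{prop:master}
For locally tree-like masks and admissible $P$,
\begin{equation}\label{eq:master}
\sum_{\mu\in\Omega}\E_P\,\ell(e_\mu)-\KL(P)\le\big(|\Omega|-D(\Omega)\big)L+o(NL).
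\end{equation}
\end{proposition}

The proof uses a Fourier variable $T\in\mathbb{R}^\Omega$, which we also view as an $N\times M$ matrix supported on $\Omega$. Let $J$ be the Jacobian of $\Theta\mapsto X^0_\Omega$, so that $\|J^\ten T\|^2=\|TV^0\|_F^2+\|T^\ten U^0\|_F^2$. Let $J_B$ consist of the rows of $J$ indexed by $B\subset\Omega$.

An edge set is {\it orientable} if each edge can be assigned to one of its endpoints so that no node receives more than $K$ edges. A node is {\it $\delta$-good} if the true vectors of its neighbors have norm at most $1/\delta$, and any $K$ or fewer of them have Gram determinant at least $\delta$. The following lemma is proved in Appendix A.

\begin{lemma}\label{lem:det}
Given $\Delta$ and $\epsilon,\delta\in(0,1)$, there are $g$ and $C$ such that the following hold for every mask with degrees at most $\Delta$ and no cycle of length at most $g$.
\begin{enumerate}
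\item[(a)] If all $|T_\mu|\le1/\sigma$, then $\det(I+TT^\ten)^{1/2}\ge C^{-N}\sigma^{2\epsilon N}\prod_{\mu\in\mathcal M}|T_\mu|$ for every matching $\mathcal M$.
\item[(b)] If $B$ is orientable and all its endpoints are $\delta$-good, then at most $\epsilon|B|$ eigenvalues of $J_BJ_B^\ten$ are smaller than $1/C$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of proposition \ref{prop:master}]
Fix $\epsilon$ with $1/\epsilon\in\mathbb N$. The quantity $|\Omega|-D(\Omega)$ is nondecreasing in $\Omega$. At a loss of $\epsilon NL$, we may thus assume that the degrees are at most $\Delta$ and that the girth exceeds any prescribed constant. Below, the constants in $O(\epsilon N)$ do not depend on $\epsilon$ or $\Delta$. Factors $C^N$ are negligible because $L\to\infty$.

{\it Step 1: Fourier representation.} The function $\psi(x)=\int_{-1}^1(1-|t|)e^{\mathrm i tx}\,dt$ is nonnegative, and it is at least $1/2$ on $[-1,1]$. Therefore
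\[
\phi(x)=1+\sum_{s\in\{\epsilon,2\epsilon,\dots,1\}}\sigma^{-s}\psi(\sigma^{-s}x)
\]
satisfies $\log\phi\ge\ell-\epsilon L-\log2$. Moreover, $\phi$ is the Fourier transform of a unit mass at zero plus a density on $[-1/\sigma,1/\sigma]$ bounded by $1/\epsilon$.

Put $\eta=\sigma^\epsilon$, and introduce the side information $\bar\Theta=(1-\eta^2)\Theta+\eta\sqrt{1-\eta^2}\,G$, where $G$ is an independent standard Gaussian array. Under $\gamma$, the conditional law of $\Theta$ is $\mathcal N(\bar\Theta,\eta^2I)$. The variational inequality, applied conditionally on $\bar\Theta$, gives
\begin{equation}\label{eq:dv}
\sum_\mu\E_P\log\phi(e_\mu)-\KL(P)\le\E_P\log\E_\gamma\Big[\prod_\mu\phi(e_\mu)\Big|\bar\Theta\Big].
\end{equation}

For independent scalar Gaussians $u,v$ with arbitrary means and variance $\eta^2$, direct integration shows that
\[
|\E e^{\mathrm i suv}|=(1+\eta^4s^2)^{1/2}\,\E e^{-\eta^2s^2(u^2+v^2)/2}.
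\]
We apply this identity to the $K$ true components along each singular direction of $T$. The $R$ model components contribute $\det(I+TT^\ten)^{-R/2}$. As $\eta\le1$,
\begin{equation}\label{eq:char}
\Big|\E_\gamma\big[e^{\mathrm i\sum_\mu T_\mu e_\mu}\big|\bar\Theta\big]\Big|\le\det(I+TT^\ten)^{-H/2}\;\E_\gamma\big[e^{-\eta^2\|J^\ten T\|^2/2}\big|\bar\Theta\big].
\end{equation}
The conditional expectation in \eref{eq:dv} is consequently at most $C^N\sum_{\Omega'\subset\Omega}\E_\gamma[\mathcal J_{\Omega'}|\bar\Theta]$, where
\[
\mathcal J_{\Omega'}=\int_{[-1/\sigma,1/\sigma]^{\Omega'}}\det(I+TT^\ten)^{-H/2}\,e^{-\eta^2\|J^\ten T\|^2/2}\,dT .
\]

{\it Step 2: the integral.} Let $b(\Theta)$ be the number of edges with an endpoint that is not $\delta$-good. We claim that
\begin{equation}\label{eq:int}
\log\mathcal J_{\Omega'}\le\big[|\Omega|-D(\Omega)+b(\Theta)+O(\epsilon N)\big]L+CN.
\end{equation}
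Divide the domain into $C^N$ cells according to the smallest $\tau_\mu\in\{0,\epsilon,\dots,1\}$ with $|T_\mu|\le\sigma^{-\tau_\mu}$, and fix one cell. Duality for weighted bipartite matching and $b$-matching \cite{Schrijver03} provides a matching $\mathcal M\subset\Omega'$, an orientable set $B_0\subset\Omega'$, and numbers $a_\nu,p_\nu\in[0,1]$ such that
\[
\sum_{\mathcal M}\tau_\mu=\sum_\nu p_\nu,\qquad p_i+p_j\ge\tau_{ij},\qquad
\sum_{B_0}\tau_\mu=K\sum_\nu a_\nu+\sum_{\Omega'}\big(\tau_{ij}-\min\{a_i,a_j\}\big)_+ .
\]

By lemma \ref{lem:det}(a), the determinant factor is at most $C^N\sigma^{H\sum p_\nu-O(\epsilon N)}$ on the cell. Let $B$ consist of the edges of $B_0$ with two good endpoints, and integrate over $T_B$ first. The indicator of its range is at most $\exp(|B|/2-\sigma^2\|T_B\|^2/2)$. By lemma \ref{lem:det}(b), this integral is at most
\[
C^N\det(\sigma^2I+\eta^2J_BJ_B^\ten)^{-1/2}\le C^N\sigma^{-2\epsilon|B|},
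\]
whatever the other coordinates are. Each remaining coordinate contributes at most $2\sigma^{-\tau_\mu}$. Apart from $b(\Theta)+O(\epsilon N)$, the exponent of $1/\sigma$ is therefore at most
\[
\sum_{\Omega'\setminus B_0}\tau_\mu-H\sum_\nu p_\nu=\sum_{\Omega'}\min\{\tau_{ij},a_i,a_j\}-\sum_\nu(Ka_\nu+Hp_\nu)\le|\Omega|-\Phi(a,p).
\]
This proves \eref{eq:int}.

{\it Step 3: degenerate nodes.} There is a $\delta'>0$ such that a $2\delta$-good node remains $\delta$-good when each neighboring vector moves by at most $\delta'$. Let $\bar b$ count the nodes that are not $2\delta$-good for $\bar\Theta$. Let $m$ count the nodes at which $\Theta$ and $\bar\Theta$ differ by more than $\delta'$. Then $b(\Theta)\le\Delta\bar b+\Delta^2m$.

Under $\gamma$ and given $\bar\Theta$, the events counted by $m$ are independent, and their probability is smaller than any power of $\sigma$. Hence $\E_\gamma[\sigma^{-b(\Theta)}|\bar\Theta]\le C^N\sigma^{-\Delta\bar b}$. Under $P$, the array $\bar\Theta$ is within mean square distance $o(N)$ of a nondegenerate Gaussian array. We can thus choose $\delta$, before fixing the girth, so that $\Delta\,\E_P\bar b\le\epsilon N$ for large $N$. Combining this with \eref{eq:dv} and \eref{eq:int}, and letting $\epsilon\to0$, proves the proposition.
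\end{proof}

Since $\ell(x)\ge L-\frac12\log(1+x^2/\sigma^2)$, Jensen's inequality gives the following consequence for admissible $P$:
\begin{equation}\label{eq:cost}
\sum_{\mu\in\Omega}\E_Pe_\mu^2=O(\sigma^2NL)\quad\Longrightarrow\quad\KL(P)\ge D(\Omega)L-o(NL).
\end{equation}

Now let $P$ be the joint law of the truth and a posterior sample. The free energy is the mean divergence of the posterior from the prior, plus the mean of $\|y-X_\Omega\|^2/2\sigma^2$. By convexity of the divergence,
\begin{equation}\label{eq:split}
\KL(P)+\frac1{4\sigma^2}\sum_{\mu\in\Omega}\E_Pe_\mu^2\le F+O(N)\le D(\Omega)L+O(N).
\end{equation}
The hypothesis of \eref{eq:cost} is therefore satisfied, and \eref{eq:free} follows. We also have $\sum_\Omega\E\,\ell(e_\mu)=|\Omega|L-o(NL)$. Applying \eref{eq:master} to $\Omega^+$ then gives \eref{eq:barrier}. This completes the proof of theorem \ref{thm:free}.

\subsection{A cavity inequality}

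We call an admissible law $P$ {\it dominant} if
\[
\KL(P)\le D(\Omega)L+o(NL),\qquad \E_P\|W\|^2+\sigma^{-2}\sum_{\mu\in\Omega}\E_Pe_\mu^2=o(NL).
\]
The posterior law is dominant. Indeed, the law of $W/2$ has divergence $\KL(P)-\frac38\E_P\|W\|^2+O(N)$ and satisfies \eref{eq:cost}. Comparison with \eref{eq:split} gives the second condition.

For a node set $\mathcal S$, fix the vectors outside $\mathcal S$. Let $Q_{\mathcal S}$ be the standard Gaussian law on $\mathcal S$ weighted by $\exp(-\sum e_\mu^2/2\sigma^2)$, where the sum runs over the edges of $\Omega$ that meet $\mathcal S$. Let $Z_{\mathcal S}$ be its normalizing constant. If $\mathcal S$ spans no edge, $Q_{\mathcal S}$ is a product of centered Gaussians with precision matrices
\begin{equation}\label{eq:prec}
A_\nu=I+\sigma^{-2}\sum_{\nu'\in\partial\nu}\vb w_{\nu'}\vb w_{\nu'}^\ten ,
\end{equation}
and $Z_{\mathcal S}=\prod_{\nu\in\mathcal S}(\det A_\nu)^{-1/2}$. The symbols $A'_\nu$ and $Z'_{\mathcal S}$ denote the same objects for a smaller mask $\Omega'$.

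\begin{lemma}\label{lem:cavity}
Let $P$ be dominant, let $\Omega'\subset\Omega$, and let $\mathcal S$ span no edge of $\Omega'$. Then
\[
\E_P\KL(P_{\mathcal S|\mathcal S^c}\|Q_{\mathcal S})+\E_P\log\frac{Z'_{\mathcal S}}{Z_{\mathcal S}}\le\big[D(\Omega)-D(\Omega')\big]L+o(NL).
\]
Both terms on the left are nonnegative.
\end{lemma}

\begin{proof}
The chain rule and dominance give
\[
\KL(P_{\mathcal S^c})+\E_P\KL(P_{\mathcal S|\mathcal S^c}\|Q_{\mathcal S})-\E_P\log Z_{\mathcal S}\le D(\Omega)L+o(NL).
\]
Next, add an independent $\mathcal N(0,L^{-2}(A'_\nu)^{-1})$ vector to each $\vb w_\nu$, $\nu\in\mathcal S$, and call the resulting law $P'$. It is admissible, and each mean square error on $\Omega'$ increases by at most $\sigma^2$. Using \eref{eq:cost} for $\Omega'$, and then convexity,
\[
D(\Omega')L-o(NL)\le\KL(P')\le\KL(P_{\mathcal S^c})+\sum_{\nu\in\mathcal S}\E_P\Big[\tfrac12\log\det A'_\nu+\tfrac12\|\vb w_\nu\|^2+n\log L\Big].
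\]
The last sum is $-\E_P\log Z'_{\mathcal S}+o(NL)$. Subtracting the two inequalities proves the claim.
\end{proof}

\section{Uniformly random masks}

We now take $M=N$ and $R>K$. Each entry is observed with probability $d/N$, independently of the other entries and of the truth, where $d$ is a constant.

\begin{theorem}\label{thm:sqrt}
Let $R>K\ge1$, $d\ge d_0(K,R)$, and $\sigma\to0$. With probability tending to one, there are node sets $\mathcal I\subset\mathcal C$, depending only on the mask and omitting at most $e^{-d/30}N$ nodes, with the following property. For a row $i$, set
\[
t(i)=\begin{cases}
1&\text{if } i\in\mathcal C,\\
1/2&\text{if $i$ has fewer than $R$ observations, at least $K$ of them in columns of $\mathcal C$},\\
0&\text{if $i$ has fewer than $K$ observations}.
\end{cases}
\]
Each of these three classes contains $\Theta(N)$ rows. For all but $o(N^2)$ pairs $(i,j)$, with $i$ in one of the classes and $j$ a column in $\mathcal I$, a posterior sample satisfies
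\[
|x_{ij}-x^0_{ij}|=\sigma^{\,t(i)+o(1)} .
\]
The same holds with rows and columns exchanged.
\end{theorem}

In the proof, $f\lesssim f'$ means $f\le\sigma^{-o(1)}f'$. A statement holds for {\it almost all} nodes if, with probability tending to one, it fails for only $o(N)$ of them. The sum of the squared degrees is $O(N)$, so a set of $o(N)$ nodes has $o(N)$ neighbors. By dominance and Markov's inequality, $\|\vb w_\nu\|\le\sqrt L$ for almost all nodes, and $|e_\mu|\le\sigma\sqrt L$ for almost all observed entries.

\subsection{Structure of the mask}

The set $\mathcal C$ will be called the {\it core}. Its {\it interior} $\mathcal I$ consists of the core nodes whose neighbors all lie in the core. The edges with an endpoint outside the core form the {\it periphery}. The next lemma is proved in Appendix B.

\begin{lemma}\label{lem:mask}
Let $\delta_0=1/(1000R)$ and $\delta>0$. For all sufficiently large $d$, there is a choice of $\mathcal C$ such that the following hold with probability tending to one.
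\begin{enumerate}
\item[(a)] Any $k\le\delta_0N$ nodes span at most $dk/(100R)$ edges.
\item[(b)] Any set of at least $\delta_0N/R$ rows and any set of at least $\delta_0N/R$ columns are joined by more than $(R+1)N$ edges.
\item[(c)] For every $W$ and $\tau>0$, the fraction of observed entries with $|e_{ij}|>\tau$ differs by at most $\delta$ from the corresponding fraction of all entries.
\item[(d)] Every core node has more than $d/4$ interior neighbors, and $|\mathcal I^c|\le e^{-d/30}N$.
\item[(e)] For each $\epsilon>0$, the core differs in at most $\epsilon N$ nodes from a set defined by a rule of bounded radius that treats rows and columns alike.
\item[(f)] Fix a finite bipartite tree with degrees at most $R+1$. Mark some of its leaves, leaving at least one node unmarked. Then $\Theta(N)$ components of the periphery are copies of this tree whose core nodes are exactly the marked leaves.
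\end{enumerate}
\end{lemma}

Applying (f) to stars with $K$ marked leaves shows that the second class in theorem \ref{thm:sqrt} has $\Theta(N)$ rows. The third class contains all empty rows.

\subsection{Solution of the linear program}

\begin{lemma}\label{lem:rigid}
Let $\Omega'$ be obtained from $\Omega$ by deleting at most $N$ edges, so that each core node keeps at least $d/8$ neighbors in $\mathcal I$. For every optimum of \eref{eq:lp} on $\Omega'$, there is a $q\in[0,1]$ such that
\begin{equation}\label{eq:rigid}
a_\nu=1\ \text{on the core},\qquad p_i\ge q\ \text{on core rows},\qquad p_j\ge1-q\ \text{on core columns}.
\end{equation}
\end{lemma}

\begin{proof}
We compare the optimum with infinitesimal variations. First, $p_\nu\le a_\nu$, since otherwise $p_\nu$ could be lowered without changing any $t_\mu$.

Suppose that the set $S$ of core nodes with $a_\nu<1$ is nonempty. Raising both variables on $S$ at unit rate costs $R|S|$. It raises $t_\mu$ at unit rate on every core edge that meets $S$, and there are at least $d|S|/16$ such edges. This contradicts optimality for large $d$.

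Suppose next that $p_i+p_j<1$ for some core row $i$ and core column $j$. Choose $s\in(p_i,1-p_j)$ such that no $p_\nu$ equals $s$ or $1-s$. Let $S$ be the set of core rows with $p<s$, and $S'$ the set of core columns with $p<1-s$. Both are nonempty. Raising $p$ on $S$ shows that at most $H|S|$ edges of $\Omega'$ join $S$ to $S'$. By lemma \ref{lem:mask}(b), one of the two sets, say $S$, has fewer than $\delta_0N/R$ nodes. It then has more than $H|S|$ interior neighbors. Otherwise, at most $R|S|$ nodes would span at least $d|S|/8$ edges, contrary to (a).

Now raise $p$ on $S$, and lower it at the same rate on the interior neighbors of $S$ outside $S'$. No $t_\mu$ decreases, because an edge from a lowered column to a row outside $S$ has $p_i+p_j>1$. Each lowered column saves $H\ge1$, and each interior neighbor in $S'$ saves at least one through an edge to $S$. The total saving exceeds the cost $H|S|$, which is a contradiction.

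We can therefore take $q$ to be the minimum of $p_i$ over the core rows.
\end{proof}

Let $\mathcal V(q)$ be the minimum of $\Phi$ on $\Omega$ under the constraints \eref{eq:rigid}. The parameter $q$ describes how the suppression of the redundant components is shared between the two factors. The periphery fixes its value.

\begin{lemma}\label{lem:kink}
There is a $\kappa>0$ such that, with probability tending to one and uniformly in $q$,
\[
\mathcal V(q)\ge\mathcal V(1/2)+\kappa N|q-1/2|-o(N).
\]
\end{lemma}

\begin{proof}
We first show that $\mathcal V(q)=\mathcal V(1-q)+o(N)$. Changing one edge changes $\mathcal V(q)$ by at most one, and changing the core membership of one node changes it by at most $R$. By lemma \ref{lem:mask}(e), we may replace the core by a set defined locally. The Efron--Stein inequality then gives a variance of $O(N)$, since neighborhoods of bounded radius have sizes with bounded second moments. Transposition shows that $\mathcal V(q)$ and $\mathcal V(1-q)$ have the same mean. Uniformity follows because $\mathcal V$ is $2HN$-Lipschitz.

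Under \eref{eq:rigid}, every edge inside the core has $t_\mu=1$. The minimization thus splits over the components of the periphery and the remaining single nodes. Each part is a convex function of $q$.

Consider the following component. A row $\nu_0$ is adjacent to a column $\nu_0'$. Each of them has $R$ further neighbors, called middle nodes, and each middle node has $K$ leaves in the core. The leaves on the side of $\nu_0$ are rows, with $p_\nu\ge q$. Those on the other side are columns, with $p_\nu\ge1-q$. Denote these lower bounds by $q_\nu$. The cost of the component is a constant independent of $q$, minus
\[
\Psi=\sum_\mu t_\mu-\sum_{\text{non-leaves}}(Ka_\nu+Hp_\nu)-H\sum_{\text{leaves}}(p_\nu-q_\nu).
\]

For $q=1/2$, take $(a,p)=(1/2,1/2)$ at $\nu_0$ and $\nu_0'$, $(1/2,0)$ at the middle nodes, and $p=1/2$ at the leaves. All $2R(K+1)+1$ edges have $t_\mu=1/2$, and $\Psi=1/2$.

For general $q$, we bound each $t_\mu$ by one of the three terms in its definition.
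\begin{itemize}
\item At $\nu_0'$, use $a_{\nu_0'}$ for $K$ edges to middle nodes, and $p_i+p_j$ for the other $H$.
\item At $\nu_0$, use $a_{\nu_0}$ for the central edge and for $K-1$ edges to middle nodes. Use $p_i+p_j$ for $H$ more. One edge remains, leading to a middle node $\nu_1$.
\item At $\nu_1$, use $a_{\nu_1}$ for that edge and for $K-1$ leaf edges. Use $p_i+p_j$ for the last leaf edge.
\item At every other middle node, use its own $a$ for its $K$ leaf edges.
\end{itemize}
Each $a_\nu$ is used at most $K$ times and each $p_\nu$ at most $H$ times. The only leaf variable used is one $p_\nu$ with $q_\nu=q$. Hence $\Psi\le q$, and by symmetry $\Psi\le\min(q,1-q)$.

By lemma \ref{lem:mask}(f), there are at least $\kappa N$ such components. Using convexity for all other parts, we obtain $\mathcal V(q)+\mathcal V(1-q)\ge2\mathcal V(1/2)+2\kappa N|q-1/2|$. Together with the symmetry, this proves the lemma.
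\end{proof}

\subsection{Recovery of the core}

We call a set $S$ of core rows and a set $S'$ of core columns a {\it block} if all their vectors have norm $\lesssim1$ and $|e_{ij}|\lesssim\sigma$ on $S\times S'$. We show that there is a block containing almost all core nodes.

{\it A first block.} By lemma \ref{lem:mask}(c), $|e_{ij}|\le\sigma\sqrt L$ for all but a fraction $\delta+o(1)$ of the pairs. Sample $k$ columns independently and uniformly. Let $S$ be the set of rows that satisfy this bound with all of them. Let $S'$ be the set of columns whose vector is a combination of at most $n$ sampled vectors, with coefficients in $[-1,1]$.

In any finite family of vectors, a basis of maximal volume represents all the others with such coefficients, by Cramer's rule. Exchangeability of $k+1$ samples thus shows that $S'$ omits an expected fraction at most $n/(k+1)$ of the columns. The set $S$ omits an expected fraction at most $k\delta+o(1)$ of the rows. Choose $k$ large and then $\delta$ small. After discarding non-core nodes and nodes of large norm, we obtain a block that omits at most $\delta_0N/5$ core nodes.

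{\it Redundant observations.} Take a set $\mathcal S$ of interior rows, no two of which have a common neighbor. For each $i\in\mathcal S$, choose a set $B_i$ of $\lceil d/8\rceil$ interior neighbors, and delete all other edges at $i$. Each column loses at most one edge, so lemma \ref{lem:rigid} applies to the resulting mask $\Omega'$. Its optimum has $t_\mu=1$ on the deleted edges, and therefore $D(\Omega)\le D(\Omega')$. Lemma \ref{lem:cavity} gives
\[
\sum_{i\in\mathcal S}\E\log\frac{\det A_i}{\det A'_i}=o(NL).
\]
For a deleted edge $(i,j)$, the ratio is at least $1+\vb w_j^\ten(\sigma^2A'_i)^{-1}\vb w_j$. For almost all $i\in\mathcal S$, every neighbor $j$ therefore has a representation
\begin{equation}\label{eq:span}
\vb w_j=\sum_{j'\in B_i}c_{j'}\vb w_{j'}+\sigma\vb r,\qquad\|c\|+\|\vb r\|\lesssim1.
\end{equation}

For fixed $\Delta$, the interior rows with at most $\Delta$ nodes within distance two can be divided into boundedly many sets $\mathcal S$. Each such row has at most $2^\Delta$ choices of $B_i$. Letting $\Delta$ grow slowly, we conclude that \eref{eq:span} holds for almost all interior rows, simultaneously for all choices of $B_i$. We call the other interior rows exceptional.

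{\it Growth of the block.} If a non-exceptional interior row has at least $d/8$ interior neighbors in $S'$, then \eref{eq:span} allows us to add all its neighbors to $S'$. We perform all such additions in parallel.

By lemma \ref{lem:mask}(a), if $Y$ is a set of at most $\delta_0N/3$ nodes on one side, then at most $|Y|/2$ nodes have more than $d/8$ neighbors in $Y$. Let $Y$ be the set of core columns outside $S'$. By (d), at most $|Y|/2+o(N)$ interior rows are unable to add their neighbors. A core column that remains outside $S'$ has more than $d/4$ neighbors among these rows. One round therefore reduces $|Y|$ to at most $|Y|/4+o(N)$.

Let the number of rounds grow sufficiently slowly, and then repeat the argument with rows and columns exchanged. This gives a block $(S,S')$ containing almost all core nodes, and proves the upper bound in theorem \ref{thm:sqrt} for $t(i)=1$.

\subsection{Size of the redundant components}

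Let $\Sigma=N^{-1}\sum_{j\in S'}\vb w_j\vb w_j^\ten$, and let $s_k$ denote the $k$th largest singular value. The block property gives $\vb w_i^\ten\Sigma\vb w_i\lesssim\sigma^2$ for $i\in S$. If $A$ is a matrix of the form \eref{eq:prec}, built from $\lesssim1$ rows in $S$, then $\mathrm{tr}(A\Sigma)\lesssim1$. Consequently,
\begin{equation}\label{eq:dual}
A^{-1}\succeq\sigma^{o(1)}\,\Sigma .
\end{equation}

\begin{lemma}\label{lem:flat}
With probability tending to one, $s_{K+1}(\Sigma)\lesssim\sigma$. Hence almost all core column vectors lie within distance $\lesssim\sqrt\sigma$ of one $K$-dimensional subspace. The same holds for the core rows.
\end{lemma}

\begin{proof}
Suppose that, for some $\epsilon\in(0,1/2)$ and along a subsequence, $s_{K+1}(\Sigma)>\sigma^{1-2\epsilon}$ on an event of probability exactly $\epsilon$. Let $P_1$ and $P_0$ be the posterior law $P$ conditioned on this event and on its complement. Their true parts have bounded divergence from the Gaussian law. Talagrand's inequality \cite{Talagrand96}, which bounds the squared Wasserstein distance to a standard Gaussian by twice the divergence, shows that both are admissible. We also have
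\[
\epsilon\,\KL(P_1)+(1-\epsilon)\KL(P_0)\le\KL(P)+\log2 .
\]
Applying \eref{eq:cost} to $P_0$ shows that $P_1$ is dominant. We work under $P_1$.

By lemma \ref{lem:mask}(f), we can choose $m=\Theta(N)$ components of the periphery, with $m\le\kappa N$, each consisting of one row joined to $K+1$ core columns. Delete their edges to obtain $\Omega'$. Take an optimum for $\Omega'$, with its parameter $q$ from lemma \ref{lem:rigid}. Restoring one such row with $(a,p)=(1-q,0)$ costs $K(1-q)+(K+1)q=K+q$. Thus $\mathcal V(q)\le D(\Omega')+(K+q)m$, and lemma \ref{lem:kink} gives
\begin{equation}\label{eq:half}
D(\Omega)\le\mathcal V(1/2)\le D(\Omega')+(K+\tfrac12)m+o(N).
\end{equation}

Let $\mathcal S$ contain the row $i$ and one column $j$ from each chosen component. The ratio $Z_{\mathcal S}/Z'_{\mathcal S}$ is a product over the components. Let $\tilde A$ be the matrix \eref{eq:prec} for $i$ with the neighbor $j$ omitted. Integrating over $\vb w_i$, we find that the corresponding factor equals
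\[
(\det\tilde A)^{-1/2}\;\E_{\vb w\sim\mathcal N(0,(A'_j)^{-1})}\big(1+\sigma^{-2}\vb w^\ten\tilde A^{-1}\vb w\big)^{-1/2}.
\]
The determinant of $\tilde A$ is at least $\sigma^{-2K}$ times the Gram determinant of the true vectors of the other $K$ neighbors. Hence $\frac12\E\log\det\tilde A\ge KL-O(1)$.

In addition, $\tilde A$ is the identity on a subspace of codimension $K$. This subspace contains a direction in which $\vb w$ has standard deviation at least $\rho_j=s_{K+1}((A'_j)^{-1/2})$. The Gaussian average is therefore at most $\min\{1,CL\sigma/\rho_j\}$. Lemma \ref{lem:cavity} and \eref{eq:half} now imply
\[
\sum_j\E\log_+(\rho_j/\sigma)\le\tfrac12mL+o(NL),
\]
where the sum runs over the $m$ chosen columns.

In $\Omega'$, these columns have only core neighbors. By \eref{eq:dual}, almost all of them satisfy $\rho_j\gtrsim\sigma^{1/2-\epsilon}$. The left-hand side is then at least $(\frac12+\epsilon-o(1))mL$, which is a contradiction. The statement on distances follows from Markov's inequality, and the statement for rows follows by symmetry.
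\end{proof}

\subsection{Errors of the individual entries}

{\it Upper bounds.} The bound for $t(i)=0$ follows from $\|\vb w_\nu\|\lesssim1$. For $t(i)=1/2$, let $j_1,\dots,j_K$ be core neighbors of $i$, and let $j$ be a core column. For all but $o(N^2)$ pairs $(i,j)$, lemma \ref{lem:flat} provides a unit vector $(c_0,\dots,c_K)$ such that
\[
\Big\|c_0\vb w_j+\sum_{k=1}^Kc_k\vb w_{j_k}\Big\|\lesssim\sqrt\sigma .
\]
For almost all $i$, the Gaussian matrix $(\vb v^0_{j_1},\dots,\vb v^0_{j_K})$ has smallest singular value at least $1/L$. The first $K$ coordinates of this relation then force $|c_0|\gtrsim1$. Taking the inner product with $\vb w_i$, and using $|e_{ij_k}|\lesssim\sigma$, gives $|e_{ij}|\lesssim\sqrt\sigma$.

{\it Lower bounds.} For almost all interior columns $j$,
\[
s_K(A_j^{-1/2})\gtrsim1,\qquad s_R(A_j^{-1/2})\gtrsim\sqrt\sigma .
\]
The first bound follows from \eref{eq:dual}. Indeed, the upper left $K\times K$ block of $\Sigma$ is formed from the true vectors of more than half of the columns, and is bounded below. The second follows from lemma \ref{lem:flat} for rows, since $A_j\lesssim\sigma^{-1}$ on the orthogonal complement of their subspace, which has dimension $R$.

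If row $i$ has $m$ observations, then $s_k(A_i^{-1/2})=1$ for $k\le n-m$. For almost all rows, we also have $s_n(A_i^{-1/2})\gtrsim\sigma$. A dimension count gives, for every $k$,
\[
\omega_{ij}\equiv\|A_i^{-1/2}A_j^{-1/2}\|\ge s_k(A_i^{-1/2})\,s_{n+1-k}(A_j^{-1/2}).
\]
Choosing $k=n$, $K+1$, and $R+1$ in the three classes, respectively, we obtain $\omega_{ij}\gtrsim\sigma^{t(i)}$.

It remains to compare $|e_{ij}|$ with $\omega_{ij}$. Fix $\epsilon>0$, and call a pair accidental if $|e_{ij}|\le\sigma^\epsilon\omega_{ij}$. Take disjoint row--column pairs whose union $\mathcal S$ spans no edge. Under $Q_{\mathcal S}$, their errors are independent Gaussian bilinear forms of norms $\omega_{ij}$. Each pair is thus accidental with probability at most $C\sigma^{\epsilon/2}$. The number $m'$ of accidental pairs satisfies $\E_{Q_{\mathcal S}}e^{\epsilon Lm'/2}\le C^N$. By the variational inequality and lemma \ref{lem:cavity} with $\Omega'=\Omega$,
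\[
\tfrac12\epsilon L\,\E_Pm'\le\E_P\KL(P_{\mathcal S|\mathcal S^c}\|Q_{\mathcal S})+CN=o(NL).
\]
This holds for every sequence of choices of $\mathcal S$, and hence uniformly.

Finally, divide all $N^2$ pairs into $N$ perfect matchings. After removing the observed pairs and those with an endpoint of degree above $\Delta$, each matching splits into boundedly many families of the above kind. Letting $\Delta\to\infty$, we see that the expected number of accidental pairs is $o(N^2)$. Since $\epsilon$ is arbitrary, this completes the proof of theorem \ref{thm:sqrt}.

\section{Conclusion}

We determined the leading low-noise free energy of Bayesian matrix factorization, with Gaussian factors and fixed ranks, on every locally tree-like mask with $O(N)$ entries. The effect of the singularity is contained in the term $p_i+p_j$ of \eref{eq:lp}, which allows the two factors to share the suppression of their redundant components.

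For square matrices sampled uniformly at a large constant mean degree, small trees attached to the core force this sharing to be equal. Rows with fewer than $R$ observations, at least $K$ of them in the core, are then predicted with error $\sigma^{1/2+o(1)}$ in almost all interior columns. An approximation that is to reproduce this posterior, such as a refinement of the messages in \cite{OK21}, has to accommodate this intermediate scale.

Our results concern the exact posterior, and we have not analyzed the dynamics of any message-passing algorithm. Moreover, theorem \ref{thm:sqrt} requires large $d$, where the rows with exponent $1/2$ form a fraction exponentially small in $d$. At smaller $d$, we have proved only the free energy \eref{eq:free} and the one-sided bound \eref{eq:barrier}. It would be of interest to know whether the optimum of \eref{eq:lp} gives the error exponents at every density, and whether fractions other than $1/2$ occur.

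\appendix
\section{Proof of lemma \ref{lem:det}}

We combine the random signs of Godsil and Gutman \cite{GG81} with the determinant argument behind L\"uck's approximation theorem \cite{Luck94}. Rescaling a sparse matrix before bounding its rank is also the idea of \cite{BDWY11}.

We use the following observation. Let $S$ and $\tilde S$ have $m$ rows and norm at most $\Lambda\ge2$. Suppose that $\det\tilde S\tilde S^\ten\ge\Lambda^{-m}$, and that $\mathrm{tr}(SS^\ten)^k=\mathrm{tr}(\tilde S\tilde S^\ten)^k$ for all $k\le k_0$. For suitable $k_0$ and $\rho\in(0,1)$, depending only on $\Lambda$ and $\epsilon$, at most $\epsilon m$ eigenvalues of $SS^\ten$ are smaller than $\rho$.

Indeed, if $m'$ eigenvalues of $\tilde S\tilde S^\ten$ are below $2\rho$, then $(2\rho)^{m'}\Lambda^{2m}\ge\Lambda^{-m}$. For small $\rho$, this gives $m'\le\epsilon m/2$. Take a continuous function with values in $[0,1]$ that equals one on $[0,\rho]$ and zero on $[2\rho,\Lambda^2]$. Approximating it within $\epsilon/4$ by a polynomial of degree $k_0$ transfers the bound to $S$.

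(a) We may assume that $\mathcal M$ maximizes $\sum_{\mathcal M}\log|T_\mu|$. Put $m=|\mathcal M|\le N$. Matching duality gives numbers $\pi_\nu\in[0,L]$ on the matched nodes such that $\pi_i+\pi_j\ge\log|T_{ij}|$, with equality on $\mathcal M$. The $m\times m$ matrix $S_{ij}=e^{-\pi_i-\pi_j}T_{ij}$ has entries bounded by one, and therefore norm at most $\Delta$.

Multiply its entries by independent random signs. The mean squared determinant is the permanent of $(S_{ij}^2)$, which is at least one. Some choice of signs thus gives a matrix $\tilde S$ with $|\det\tilde S|\ge1$. A closed walk shorter than the girth uses each edge an even number of times, so the low moments do not depend on the signs.

By the observation, $S$ has $m'\ge(1-\epsilon)m$ singular values of size at least $\sqrt\rho$. The squares of its at most $4^m$ minors of order $m'$ sum to at least $\rho^m$. One of these minors therefore has modulus at least $(\sqrt\rho/2)^m$. The corresponding minor of $T$ is larger by a factor of at least $\exp(\sum_\nu\pi_\nu-2\epsilon mL)$. Since $\det(I+TT^\ten)$ is the sum of the squares of all minors of $T$, (a) follows.

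(b) The row of $J$ indexed by $\mu=(i,j)$ is $\vb f_\mu+\vb g_\mu$, where $\vb f_\mu$ contains $\vb v_j^0$ in the block of $i$, and $\vb g_\mu$ contains $\vb u_i^0$ in the block of $j$. Replace this row by $\vb f_\mu+\chi_\mu\vb g_\mu$, with independent random signs $\chi_\mu$, and call the result $\tilde J_B$. Both $J_B$ and $\tilde J_B$ have norms bounded in terms of $\Delta$ and $\delta$. Their low moments agree, by the same argument applied to walks on the graph with every edge subdivided.

Expanding the exterior product of the rows and averaging over the signs gives
\[
\E\det\tilde J_B\tilde J_B^\ten=\sum_{\vb h_\mu\in\{\vb f_\mu,\vb g_\mu\}}\Big\|\bigwedge_{\mu\in B}\vb h_\mu\Big\|^2 .
\]
Each term corresponds to an assignment of the edges to endpoints, and equals the product of the Gram determinants at the nodes. An assignment with at most $K$ edges per node contributes at least $\delta^{|B|}$. The observation now proves (b).

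\section{Proof of lemma \ref{lem:mask}}

The expected number of sets of $k$ nodes that span at least $\theta k$ edges is at most
\[
\Big[\frac{2eN}{k}\Big(\frac{edk}{4\theta N}\Big)^{\theta}\Big]^k .
\]
Summing over $k\le\delta_0N$ with $\theta=d/(100R)$ proves (a). Taking $\theta=3/2$ shows that, with probability tending to one,
\begin{equation}\label{eq:sparse}
\text{any $1\le k\le N/d^4$ nodes span fewer than $3k/2$ edges.}
\end{equation}
Part (b) follows from the Chernoff bound and a union bound over at most $4^N$ pairs of sets.

For (c), we count sign patterns as in \cite{SAJ04}. Warren's theorem \cite{Warren68} states that $m$ polynomials of bounded degree in $k\le m$ real variables have at most $(Cm/k)^k$ sign patterns. By scaling, we may take $\tau=1$. The sets $\{(i,j):e_{ij}^2>1\}$ thus have at most $(Cm/nN)^{2nN}$ traces on $2m$ positions. For $m$ independent uniform positions, the Vapnik--Chervonenkis inequality \cite{VC71} bounds the failure probability by
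\[
4\,(Cm/nN)^{2nN}e^{-\delta^2m/8}.
\]
This tends to zero when $m\sim dN$ and $d$ is large. The positions are distinct with probability bounded away from zero, so the conclusion also holds for our mask.

The core is constructed by a removal process similar to that of \cite{AK97}. For a node set $Y$, let $\mathrm{cl}(Y)$ be obtained by repeatedly adding any node that has at least $d/8$ neighbors in, or adjacent to, the current set. We claim that
\begin{equation}\label{eq:closure}
|\mathrm{cl}(Y)|\le2|Y|\qquad\text{whenever }|Y|\le N/d^5 .
\end{equation}
Otherwise, stop after $u=|Y|$ additions, and call the current set $Y'$. For each added node, select $\lceil d/8\rceil$ of the neighbors responsible for its addition. Let $Y''$ be the set of selected nodes outside $Y'$. Each of them has at least two neighbors in $Y'$. For large $d$, the set $Y'\cup Y''$ has at most $du$ nodes and spans at least
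\[
\max\{2|Y''|,\,du/16\}\ge\tfrac32(|Y''|+2u)
\]
edges. This contradicts \eref{eq:sparse}.

Let $Y_0$ be the set of nodes of degree less than $d/2$. It has at most $3e^{-d/8}N$ elements with high probability. Let $Y_k$ be the result of $k$ parallel rounds of additions. For fixed $k$, this set is defined by a symmetric local rule, so $|Y_k|/N$ converges in probability. The limits increase with $k$ and are bounded. We can therefore choose $k_N\to\infty$ slowly enough that $|Y_{k_N}|/N$ and $|Y_{k_N+1}|/N$ both converge to their supremum. Define
\[
\mathcal C^c=Y_{k_N}\cup\mathrm{cl}(Y_{k_N+1}\setminus Y_{k_N}).
\]

By \eref{eq:closure}, the second set has $o(N)$ nodes. This gives (e), as well as $|\mathcal C^c|\le e^{-d/10}N$. A core node has degree at least $d/2$. For each of the two sets in the union, fewer than $d/8$ of its neighbors lie in or next to that set. It therefore has more than $d/4$ interior neighbors. The bound on $|\mathcal I^c|$ follows by applying the Cauchy--Schwarz inequality to the degrees in $\mathcal C^c$. This proves (d).

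For (f), consider the local limit of the mask, which is the Galton--Watson tree with Poisson$(d)$ offspring. Define $Y_\infty=\bigcup_kY_k$ on this tree. By \eref{eq:closure} and local convergence, the root belongs to $Y_\infty$ with probability at most $e^{-d/10}$. The mass transport principle \cite{AL07} and the Cauchy--Schwarz inequality show that $Y_\infty$ meets the ball of radius three around the root with probability $O(d^3e^{-d/20})$. This is less than $1/2$ for large $d$.

With positive probability, the limit tree therefore consists of the prescribed finite tree, together with independent trees hanging from its marked leaves, each of whose own sets $Y_\infty$ avoids that ball. The unmarked nodes belong to $Y_0$, because their degrees are at most $R+1$. The union of the unmarked nodes and the sets $Y_\infty$ of the hanging trees is closed under the addition rule. Indeed, a marked leaf or one of its children has only one neighbor in or next to this union, and the counts at the other nodes of the hanging trees are unchanged.

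Hence neither the marked leaves nor their children belong to $Y_\infty$ of the whole tree. For every fixed $k$, local convergence gives a density of such copies, defined relative to $Y_k$, that is bounded below independently of $k$. Since $|\mathcal C^c\setminus Y_k|/N$ can be made arbitrarily small, (f) follows.

\end{document}
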